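# ROC AND THE EXACT LOWER BOUND ON THE AUC FOR UNIMODAL DISTRIBUTIONS VIA THEOREMS OF KHINTCHINE AND RICHTER

Claude

*Autonomous unpublished manuscript*

We determine the infimum of $P(X\le Y+\mu)$ over independent unimodal $X$ and $Y$ with zero means and prescribed variances, for every $\mu>0$ and every pair of positive variances. The answer is given by maxima of explicit rational functions of one and two variables, and by a parametric formula when the variances are equal. It is always strictly larger than the bound that the one-sided Vysochanskii–Petunin inequality gives when $X-Y$ is unimodal, although we make no assumption on $X-Y$. For independent unimodal scores, this also yields the best lower bound on the area under the ROC curve in terms of the signal-to-noise ratio.

**1. Introduction.** We find the greatest lower bound on

$$P(X\le Y+\mu),\qquad \mu>0,$$

when $X$ and $Y$ are independent and unimodal, with zero means and variances $v_1,v_2>0$. Theorems of Khintchine [8] and Richter [11] reduce the problem to mixtures of a few uniform distributions. Most of our work goes into showing that only two kinds of such mixtures can be extremal.

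Suppose a diagnostic score is distributed as $X$ without a signal and as $Y+\mu$ with one. For continuous distributions, the probability above is the area under the Receiver Operating Characteristic (ROC) curve, or AUC [1]. The signal-to-noise ratio is $d=\mu/(v_1+v_2)^{1/2}$. Gaussian scores have AUC equal to $\Phi(d)$, and we ask how much of this is guaranteed by unimodality alone.

Clarkson, Denny and Shepp [2, Corollary 6] gave a lower bound for $v_1=v_2=1$ and $\mu>\sqrt6$. They assumed that one variable is strongly unimodal, so that $X-Y$ is unimodal [6]. Ion, Klaassen and van den Heuvel [7] improved the bound under the same assumption. They used the one-sided Vysochanskii–Petunin inequality ([10] and [7, Theorem 5.2]; see [3] for its history), which gives

$$P(X\le Y+\mu)\ge 1-\varphi(d),\qquad \varphi(d)=\max\Big\{\frac{3-d^2}{3(1+d^2)},\ \frac{4}{9(1+d^2)}\Big\}. \tag{1}$$

This is the best earlier bound that we know of. Both arguments treat $X-Y$ as a single unimodal variable, which a difference of independent unimodal variables need not be.

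Theorem 2 removes strong unimodality and gives the exact infimum for all $\mu,v_1,v_2>0$. Corollary 3 evaluates it for unit variances, and Corollary 4 shows that it always exceeds (1). Some rounded values for unit variances follow.

| $\mu$ | Bound of [2] | Bound (1) | Exact infimum |
|---|---|---|---|
| $1$ | none | 0.4444 | 0.4622 |
| $1.5$ | none | 0.7059 | 0.7296 |
| $2$ | none | 0.8519 | 0.8655 |
| $2\sqrt6$ | 0.5 | 0.9658 | 0.9668 |

Exactness refers to the class of all independent unimodal pairs. We do not claim it for log-concave subclasses, for which see [3], and we do not treat the upper bounds of [2].

Reducing one variable at a time to finite support is an idea of Hoeffding [4], and quadratic majorants are standard in moment problems. Hoeffding and Shrikhande [5] and Meester [9] solved tail problems for two identically distributed summands with given mean. Like [9] and [3], we list the solutions of the Lagrange conditions and then remove the unwanted ones by comparison. Our extremal laws have the same shape as the one-variable extremals in [7].

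**2. Khintchine's theorem—the exact lower bound for $P(X\le Y+\mu)$.** A distribution has *mode* $m$ if its distribution function is convex to the left of $m$ and concave to the right. An atom at $m$ is allowed. A distribution with a mode is *unimodal*.

THEOREM 1 (Khintchine). *A variable has mode $m$ if and only if it is distributed as $m+UA$, with $U$ uniform on $(0,1)$ and $A$ independent of $U$.*

Write $\mathrm{Leb}\,I$ for Lebesgue measure on $I$, and put

$$h(\theta)=\frac{(3-\theta)_+}{3(1+\theta)}.$$

For $0<\alpha\le\sqrt{3v}$, the law $w\delta_0+J\,\mathrm{Leb}[0,a]$ has mean $\alpha$ and variance $v$ when

$$w=h(\alpha^2/v),\qquad J=\frac{8\alpha^3}{9(v+\alpha^2)^2},\qquad a=\frac{3(v+\alpha^2)}{2\alpha}. \tag{2}$$

For $\alpha=0$ we take the law $\delta_0$. Let $w_i,J_i$ correspond to $(\alpha_i,v_i)$, let $s=\mu+\alpha_1+\alpha_2$, and define

$$L=\max_{0\le t\le\mu}h(t^2/v_1)\,h((\mu-t)^2/v_2),$$

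$$R=\max_{0\le\alpha_i\le\sqrt{3v_i}}\Big\{1-w_1w_2-s(w_1J_2+w_2J_1)-\tfrac12s^2J_1J_2\Big\}.$$

THEOREM 2. *Fix $\mu,v_1,v_2>0$. Over independent unimodal $X,Y$ with zero means and variances $v_1,v_2$,*

$$\inf P(X\le Y+\mu)=\min P(X<Y+\mu)=1-\max(L,R).$$

*The infimum is unchanged if $X$ and $Y$ are required to have densities.*

COROLLARY 3. *If $v_1=v_2=1$, the infimum in Theorem 2 is*

$$\min\Big\{1-\Big(\frac{(12-\mu^2)_+}{3(4+\mu^2)}\Big)^2,\ \ \frac{2-8y^2+4y^3+y^4}{(2-5y^2)^2}\Big\}, \tag{3}$$

*where $y$ is the unique solution in $(0,1/2)$ of*

$$\mu^2=\frac{3y^4(1+4y)}{(1+y)^3(1-y)(1-2y)}. \tag{4}$$

COROLLARY 4. *For all $\mu,v_1,v_2>0$, the infimum in Theorem 2 is strictly larger than $1-\varphi(d)$. Thus (1) holds for all independent unimodal pairs with zero means. No larger function of $d$ alone is a lower bound for all such pairs.*

REMARK 5. Numerically, the two terms of (3) cross near $\mu=1.85$, the first being the smaller below that point. The proofs do not use this.

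From now on we replace $Y$ by $-Y$. Let $p^*$ be the supremum of $P(X+Y\ge\mu)$ over independent unimodal variables with zero means and variances *at most* $v_1,v_2$.

Reflecting and centering two laws (2) puts atoms at $t$ and $\mu-t$, so $p^*\ge L$. For two unreflected laws (2), the probability that the sum is below $s$ is at most $w_1w_2+s(w_1J_2+w_2J_1)+s^2J_1J_2/2$, with equality if both supports reach $s$. So $p^*\ge R$. The next two sections prove that $p^*\le\max(L,R)$.

**3. Richter's theorem—conditions on an extremal pair.**

THEOREM 6 (Richter). *Given a probability measure on the line and $n$ integrable functions, some probability measure on at most $n+1$ points gives them the same integrals.*

The admissible laws form weakly compact sets, and $P(X+Y\ge\mu)$ is upper semicontinuous. Hence $p^*$ is attained. Also $p^*<1$ by Cantelli's inequality.

Take a maximizing pair, fix $Y$, and write $X=m+UA$. By Theorem 6 we can give $A$ at most four values without changing $EA$, $EA^2$ or the probability. Maximizing over their weights is a linear program with three equality constraints, so three values suffice. We then treat $Y=m'+U'B$ in the same way.

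We keep this maximizing pair from now on. A *value* of $A$ or $B$ is a point of positive probability. A *step* of $X$ is a closed interval between consecutive values of $m+A$.

The function $g(z)=P(Y\ge\mu-z)$ is right-continuous and piecewise linear. It has at most one jump, which is upward, and it is concave to the right of that jump.

LEMMA 7. *The variances of $X,Y$ are exactly $v_1,v_2$, and $0$ is a value of both $A$ and $B$. There is a quadratic $q$ with leading coefficient $\lambda>0$ such that $\psi=g-q$ has the following properties.*

(a) *The average of $\psi$ between $m$ and any $z$ is at most $0$, with equality if $z$ is a value of $m+A$. For $z=m$ the average means $\psi(m)$.*

(b) *At each value of $m+A$ we have $\psi\ge0$, with equality if $g$ is continuous there. At values above $m$, $g$ is continuous.*

(c) *On no step is $g$ continuous and concave.*

*The same holds with $X$ and $Y$ interchanged.*

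PROOF. If $X$ has an atom, let $m$ be its position. Otherwise let $[z_-,z_+]$ be the interval on which its step density is largest, and let $m$ be any interior point, with the corresponding $A$. Since $3\operatorname{var}X-m^2=\operatorname{var}A$, in both cases $m^2<3v_1$.

Consider the supremum of $Eg(X')$ over $X'$ with mode $m$, mean $t$ and second moment at most $M$. It is a bounded concave function of $(t,M)$ on $M\ge t^2+(t-m)^2/3$, and $(0,v_1)$ is an interior point. A supergradient there gives

$$q(z)=p^*+\lambda'z+\lambda(z^2-v_1),\qquad \lambda\ge0,$$

with $Eg(X')\le Eq(X')$ for every square-integrable $X'$ with mode $m$. Taking $X'$ uniform or degenerate, and then $X'=X$, gives (a) and $\lambda(v_1-\operatorname{var}X)=0$.

If $\lambda=0$, letting $z\to\pm\infty$ in (a) shows that $q$ is a constant at least $1$. This contradicts $p^*<1$. So $\lambda>0$ and $\operatorname{var}X=v_1$.

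By (a), $\int_m^z\psi$ has a local maximum at each value above $m$ and a local minimum at each value below $m$. This gives (b). If (c) failed, $\psi$ would be strictly concave on a step, nonnegative at its ends, and of integral zero. That is impossible.

Finally suppose that $X$ has no atom. Then $[z_-,z_+]$ is a step, so by (c) $g$ does not jump at $z_-$. Thus $q=g$ at $z_\pm$, and $q$ and $g$ have equal integrals over $[z_-,z_+]$. These three conditions determine $q$ independently of $m$. By (a), $\int_m^{z_+}\psi=0$ for every interior $m$. So $g=q$ on an interval, contradicting $\lambda>0$. □

Translate so that both modes are $0$. Let $\alpha_i$, $M_i$ and $w_i>0$ be the means, second moments and masses at $0$ of $X$ and $Y$. The event becomes $X+Y\ge s$, with $s=\mu+\alpha_1+\alpha_2$. By rescaling, which leaves $d$, $L$ and $R$ unchanged, we may assume $s\in\{-1,0,1\}$.

We write $g_1(z)=P(Y\ge s-z)$, $q_1$, $\lambda_1$, $\psi_1$ for the objects in Lemma 7, and put $\Psi_1(z)=\int_0^z\psi_1$. The index $2$ denotes their counterparts for $Y$.

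LEMMA 8. *If $s=0$, then $A,B\le0$ and $p^*=h(\alpha_1^2/v_1)h(\alpha_2^2/v_2)=L$. The case $s=-1$ does not occur.*

PROOF. Let $s\le0$. By Lemma 7(c) no step lies in $[s,\infty)$, so all nonzero values of $A$ and $B$ are below $s$.

If $s=0$, then $p^*=w_1w_2$ and $|\alpha_1|+|\alpha_2|=\mu$. The Cauchy–Schwarz inequality gives $1-w_1\ge(EA)^2/EA^2=4\alpha_1^2/(3M_1)$, that is, $w_1\le h(\alpha_1^2/v_1)$. The same holds for $w_2$, and the claim follows from $p^*\ge L$.

Let $s=-1$. Since $g_1=0$ below $-1$, Lemma 7(c) leaves $A$ one nonzero value $-a$. Likewise $B$ has one nonzero value $-b$. Let $J_1,J_2$ be the heights of the two densities, and let $r_i=w_i/J_i$.

By Lemma 7(a), $\psi_1(0)=\psi_1'(0)=0$, so $q_1(z)=w_2+J_2(z+1)+\lambda_1z^2$. The equations $\psi_1(-a)=\Psi_1(-a)=0$ give

$$3w_2(a-1)=\lambda_1a^2(a-3),\qquad 3J_2(a-1)^2=2\lambda_1a^2(2a-3).$$

Hence $a>3$ and $(a-3)/4<r_2<(a-3)/3$. The same holds for $b$ and $r_1$. Therefore

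$$p^*=\frac{r_1r_2+r_1+r_2+1/2}{(a+r_1)(b+r_2)}<\frac{r_1r_2+r_1+r_2+1/2}{(3+r_1+3r_2)(3+3r_1+r_2)}<\frac1{12}.$$

Put $n=a+b>6$. Then $\alpha_1^2/v_1=3a/(a+4r_1)<3a/(n-3)$, and similarly for $Y$. Also $\mu\le(|\alpha_1|+|\alpha_2|)(1-2/n)$. By Cauchy–Schwarz,

$$d^2\le\frac{3(n-2)^2}{n(n-3)}<3.$$

Now take two laws (2) on $[0,3/2]$ whose means satisfy $\beta_1+\beta_2=1/5$. Choose the $\beta_i$ so that the variances $\beta_i(1-\beta_i)$ have ratio $v_1/v_2$. The sum is at least $1$ with probability at least $\frac49(\beta_1+\beta_2)=4/45$. The point $1$ is more than $\sqrt3$ standard deviations above the mean of the sum. Rescaling gives $p^*\ge4/45>1/12$, a contradiction. □

Until the proof of Theorem 2, let $s=1$. By Lemma 7(b), $1$ is not a value of $A$ or $B$. Call a value *long* if it exceeds $1$, and *short* if it lies in $(0,1)$.

The function $g_1$ is locally concave except at $1$ and at the points $1-b$, where $b$ is a positive value of $B$. By Lemma 7(c), each step of $X$ contains such a point in its interior. Consequently:

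- Each of $A,B$ has at most one long value and at most one negative value.
- If one has a negative value, the other has a long value.
- They have the same number of short values.

Denote the long values by $a=1+x$ and $b=1+y$, and the densities of $X,Y$ at $1$ by $J_1,J_2$. If $A$ has no long value, put $x=J_1=0$, and similarly for $B$. Since $\psi_i(0)=\psi_i'(0)=0$,

$$q_1(z)=J_2(z+y)+\lambda_1z^2,\qquad q_2(z)=J_1(z+x)+\lambda_2z^2.$$

Put $c_1=J_2/(2\lambda_1)$ and $c_2=J_1/(2\lambda_2)$. For $z\le0$ we have $g_1(z)=J_2(z+y)_+$. So Lemma 7(a) says that $c_1(t-y)_+^2\le t^3/3$ for $t>0$. Thus

$$c_1\le 9y/4;\quad\text{if $A$ has a negative value, it is $-3y$, and } c_1=9y/4. \tag{5}$$

Suppose there are short values. The first positive step $[0,a_1]$ contains exactly one kink of $g_1$, at $1-b'$, where $b'$ is the largest short value of $B$. The equations $\psi_1(a_1)=\Psi_1(a_1)=0$ give

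$$a_1=3(1-b'), \tag{6}$$

and show that the slope increases by $3\lambda_1a_1/2$ at the kink. If there is one short value each, both therefore equal $3/4$. The short component of $Y$ then has density $9\lambda_1/8$ and mass $27\lambda_1/32$.

Define

$$\gamma_i=\alpha_i+c_i,\quad \theta_i=v_i/\gamma_i^2,\quad \rho_i=\gamma_i(1+\theta_i),\quad e=c_1+c_2,\quad \Lambda=1+e.$$

LEMMA 9. *We have $\lambda_1\gamma_1=\lambda_2\gamma_2>0$ and $\rho_1+\rho_2=\Lambda$. If $\theta_1,\theta_2\le3$, then*

$$(3-\theta_1)(3-\theta_2)\le Q:=\frac{9\rho_1\rho_2\,p^*}{\gamma_1\gamma_2}. \tag{7}$$

PROOF. Let $f_X,f_Y$ be the densities of the continuous parts, and put

$$\nu(dz)=f_X(z)f_Y(1-z)\,dz+w_1J_2\delta_0+w_2J_1\delta_1.$$

For affine $\chi$, integration by parts and Lemma 7 give $\int\chi\,d\psi_i=0$ over each step. Together with $\psi_i'(0)=0$, this gives

$$\int\chi\,d\nu=E\chi(X)q_1'(X)=E\chi(1-Y)q_2'(Y).$$

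Taking $\chi=1$ gives $\nu(\mathbb R)=2\lambda_1\gamma_1=2\lambda_2\gamma_2$. Taking $\chi(z)=z-\alpha_1$ gives $\lambda_1v_1=\lambda_2(\mu\gamma_2-v_2)$. Hence $\gamma_i>0$ and

$$\mu=v_1/\gamma_1+v_2/\gamma_2.$$

Since $\mu=1-\alpha_1-\alpha_2$, this says that $\rho_1+\rho_2=\Lambda$. It also shows that $p^*\ge L\ge h(\theta_1)h(\theta_2)$, which is (7). □

When there is at most one short value each, put $\varepsilon=81/256$ if there is one and $\varepsilon=0$ if there is none. Define

$$K(y)=2+\frac{4y}3-\frac{2/3-2\varepsilon}{y^2},\qquad \omega(y)=1-\frac{8\varepsilon}3-\frac{y^2}3+\frac{2/3-2\varepsilon}{y}.$$

Here $K$ increases and $\omega$ decreases. If $\varepsilon>0$, then $K(1/8)=0$. If $\varepsilon=0$, then

$$K(y)=\frac{2b^2(2y-1)}{3y^2},\qquad \omega(y)=\frac{b^2(2-y)}{3y},\qquad K(1/3)=-\frac{32}9.$$

Let $f_-$ and $f_+$ be the densities of $X$ just left and just right of $0$, and put $\ell=1+x+y$.

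LEMMA 10. *Suppose there is at most one short value each. If $B$ has a long value, then*

$$f_--J_1=\lambda_2K(y),\qquad w_1=\lambda_2\omega(y). \tag{8}$$

*Whether or not there are long values, $Q=9\rho_1\rho_2H/G^2$, where*

$$G=\varepsilon+c_1b^2+c_2a^2+2c_1c_2\ell,\qquad H=\tfrac12\varepsilon+\tfrac23(c_1b^3+c_2a^3)+2c_1c_2\ell^2,$$

*and*

$$G\ge\varepsilon+e(1+4e/9)^2+c_1c_2(2/9+8e/27). \tag{9}$$

*If $c_1=0$ or $c_1=9y/4$, then $H/G\le\rho_1$. The symmetric statements also hold.*

PROOF. On $[-y,\infty)$ the law of $X$ is $J_1\mathrm{Leb}[-y,a]+\lambda_2\eta$, where $\eta$ is the signed measure

$$\eta=\frac{f_--J_1}{\lambda_2}\,\mathrm{Leb}[-y,0]+\frac{w_1}{\lambda_2}\,\delta_0+\frac{32\varepsilon}9\,\mathrm{Leb}[0,3/4].$$

If $B$ has a long value, the equations $\psi_2(b)=\Psi_2(b)=0$ read

$$\eta(\mathbb R)=b^2,\qquad \int(z+y)\,d\eta=b^3/3.$$

Solving them gives (8).

Decompose $Y$ on $[-x,\infty)$ in the same way, and integrate the four products over $\{X+Y\ge1\}$. The two signed measures meet this set only through their short components. We obtain

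$$p^*=\tfrac12J_1J_2\ell^2+\tfrac13J_2\lambda_2b^3+\tfrac13J_1\lambda_1a^3+\tfrac12\varepsilon\lambda_1\lambda_2=\lambda_1\lambda_2H.$$

Similarly,

$$\nu(\mathbb R)=J_1J_2\ell+J_2\lambda_2b^2+J_1\lambda_1a^2+2\varepsilon\lambda_1\lambda_2=2\lambda_1\lambda_2G.$$

So $\gamma_1=\lambda_2G$ and $\gamma_2=\lambda_1G$, which gives the formula for $Q$. Substituting $b\ge1+4c_1/9$ and $a\ge1+4c_2/9$ from (5) gives (9). The bound on $H/G$ follows from

$$\lambda_1\gamma_1H/G=p^*=Eq_1(X)=\lambda_1\gamma_1\rho_1+\lambda_1c_1(2y-c_1).\quad\square$$

**4. Comparisons—removing short and negative values.** We show that a short or negative value either violates (7) or allows one variable to be improved.

LEMMA 11. *Suppose $A$ has a negative value. Then $y\le5/7$ if $\varepsilon=0$, and $1/8<y<1/3$ if $\varepsilon>0$. If $A$ also has a positive value $ky$, then:*

(a) *$\theta_1\le1$ if $6/5\le k\le11/2$;*

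(b) *$\theta_1\le1$ if $f_-<f_+$ and $2\le k\le6$;*

(c) *$\theta_1\le5/8$ if $f_-<f_+$ and $14/5\le k\le9/2$.*

PROOF. By (8), $f_--f_+$ equals $\lambda_2K(y)$ if $\varepsilon=0$, and $\lambda_2(K(y)-9/8)$ otherwise. We first show that

$$3y(f_--f_+)\le2w_1. \tag{10}$$

Suppose not. The law of $X$ is a nonnegative multiple of a uniform law on an interval containing $[-3y,0]$, plus the layer $w_1\delta_0+(f_--f_+)\mathrm{Leb}[-3y,0]$. The continuous part carries a fraction $p\in(2/3,1)$ of the mass of this layer.

Reflect the layer about its own mean. This preserves unimodality and the first two moments of $X$. The atom moves to $-3yp<-y$, and the right end of the layer moves to

$$3y(1-p)<\min\{y,\ w_1/(f_--f_+)\}.$$

This end is below $1$. Indeed, if $y\ge1$, then $\omega(y)>0$ forces $\varepsilon=0$, and then $\omega(y)/K(y)\le1/2$.

Now $g_1(z)\ge J_2(z+y)_+$ for $z\le1$, with equality for $z\le0$. So the mean of $g_1$ over the layer increases by at least

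$$\tfrac16J_2y\,[\,p(4-3p)^2-(6-5p)\,]=\tfrac12J_2y(1-p)^2(3p-2)>0.$$

This contradicts maximality and proves (10).

For $\varepsilon=0$, (10) reduces to $(y+1)^2(7y-5)\le0$. For $\varepsilon>0$ we have $J_1=0$, so $K(y)>0$ and $y>1/8$. In that case $y\ge1/3$ would give $K>17/8$ and $\omega<1/2$, contradicting (10).

Let $(\alpha,M)$ be the first two moments of $X/y$. By (5), $\theta_1=(M-\alpha^2)/(\alpha+9/4)^2$. By (10), $(\alpha,M)$ is a convex combination of

$$(0,0),\qquad\Big(\frac{k-3}2,\frac{k^2-3k+9}3\Big),\qquad\Big(\frac k2,\frac{k^2}3\Big),\qquad(-1,2).$$

These points come from $\delta_0$, the uniform laws on $[-3,k]$ and $[0,k]$, and the layer with $p=2/3$. The last is not needed if $f_-<f_+$.

In (a), all four points satisfy $M\le5\alpha/2+73/16$, and this line lies below $\alpha^2+(\alpha+9/4)^2$. In (b) and (c), the first three satisfy $M\le\theta(9\alpha/2+81/16)$, with $\theta=1$ and $\theta=5/8$ respectively. This line lies below $\theta(\alpha+9/4)^2$. Each condition on a point is convex in $k$, so it is enough to check it at the two ends of the stated range. □

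LEMMA 12. *Neither $A$ nor $B$ has a short value.*

PROOF. In each case we show that $\theta_1,\theta_2\le1$ and $Q<4$, contradicting (7).

*Case 1: two short values each,* $a_1<a_2$ and $b_1<b_2$. Here $c_i=0$ and $p^*=\lambda_i\alpha_i\rho_i$, so $\rho_1=\rho_2=1/2$.

The kink $1-b_1$ lies in $(a_1,a_2)$, so $a_1+b_1<1$. By (6), $(1-a_2)+(1-b_2)<1/3$. We may therefore assume $1-a_2<1/6$.

On $[1-b_1,1]$, $\Psi_1$ is a cubic of the form $-\frac13\lambda_1(z-a_2)^2(z-\zeta)$. This cubic is also $-\lambda_1z^3/3$ plus positive multiples of the squares $(z-1+b_j)^2$. It is thus positive at $0$, so $\zeta>0$. It follows that

$$\alpha_2=\int_0^1g_1=\frac{\lambda_1}3+\Psi_1(1)\ge\frac{35}{108}\lambda_1>\frac{81}{256}\lambda_1.$$

Now $\Psi_1(9/8)\le0$ gives $1/8+\alpha_2\le243\lambda_1/512<3\alpha_2/2$, so $\alpha_2>1/4$. Since $\alpha_1/\lambda_2=\alpha_2/\lambda_1$, the same argument gives $\alpha_1>1/4$. Hence $\theta_i=1/(2\alpha_i)-1<1$, and $Q=9\lambda_1/(8\alpha_2)<32/9$.

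The other two cases use a common estimate. Suppose $B$ has one short value and no negative value, and put $u=27\lambda_1/32$. Then $\Psi_1(9/8)\le0$ gives $w_2\le u/2+J_2/16$. Therefore $1\le3u/2+J_2(b+1/16)$. Multiply this by $M_2=3u/16+J_2b^3/3$, and use $\alpha_2=3u/8+J_2b^2/2$. The result is

$$2\alpha_2^2-M_2\ge J_2\Big[u\,\xi(b)+\frac{J_2b^3(8b-1)}{48}\Big],\qquad \xi(b)=\frac{3b^2}4-\frac{b^3}2-\frac{3b}{16}-\frac3{256}. \tag{11}$$

The function $\xi$ decreases for $b\ge1$, with $\xi(9/8)=15/1024$ and $\xi(4/3)>-1/8$. Whenever the right side of (11) is nonnegative, $v_2\le\alpha_2^2$ and so $\theta_2\le1$.

*Case 2: one short value each and no negative value.* If $B$ has a long value, (8) gives $K(y)\le0$. Hence $y\le1/8$ in any event, and likewise $x\le1/8$. By (11) and its symmetric version, $\theta_1,\theta_2\le1$.

Put $E_1=c_1b^2+c_2a^2$ and $E_2=2c_1c_2\ell$, so that $G=\varepsilon+E_1+E_2$ and $E_2\le E_1^2/2$. We have

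$$H\le\tfrac12\varepsilon+\tfrac34E_1+\tfrac54E_2,\qquad \Lambda^2\le1+2E_1+E_2,$$

the second by (5). Expanding with $\varepsilon=81/256$ gives

$$16G^2-9H\Lambda^2>\tfrac52E_1^2-3E_2\ge0.$$

So $Q\le9H\Lambda^2/(4G^2)<4$.

*Case 3: one short value each, and a negative value,* say of $A$. The values of $A$ are $-3y,0,3/4$, and those of $B$ are $0,3/4,b$. By Lemma 11, $1/8<y<1/3$, so $k=3/(4y)\in(9/4,6)$.

If $k>11/2$, then $K(y)<K(1/7)<9/8$, so $f_-<f_+$. Thus Lemma 11(a) or (b) gives $\theta_1\le1$. By (5), $J_2=16uy/3\ge2u/3$. The second term in the bracket of (11) therefore exceeds $u/8$, and $\theta_2\le1$.

Since $c_1=9y/4$ and $c_2=0$, Lemma 10 gives $H/G\le\min(\rho_1,\rho_2)\le\Lambda/2$. Hence

$$Q\le9\Lambda^3/(8G). \tag{12}$$

From (9) we have in general

$$32G-9\Lambda^3\ge32\varepsilon-9+5e+\frac{13}9e^2-\frac{217}{81}e^3+c_1c_2\Big(\frac{64}9+\frac{256}{27}e\Big). \tag{13}$$

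Here $32\varepsilon>9$ and $e<3/4$, so the right side is positive and $Q<4$. □

LEMMA 13. *Neither $A$ nor $B$ has a negative value.*

PROOF. By Lemma 12, $\varepsilon=0$.

*Case 1: both have a negative value.* Both then have a long value, and $x,y\le5/7$. By (8),

$$K(y)>-2c_2\ge-45/14>K(1/3).$$

So $y>1/3$, and likewise $x>1/3$. Lemma 11(a) gives $\theta_1,\theta_2\le1$, and (12) holds by (5) and Lemma 10.

Both $c_i$ lie in $(3/4,45/28]$, so $c_1c_2\ge e^2/5$ and $3/2<e<13/4$. The right side of (13) is therefore at least

$$-9+5e+e^2(14-4e)/5>-9+15/2+2>0.$$

Thus $Q<4$, contradicting (7).

In the remaining cases only one variable, say $A$, has a negative value. Then $Y$ has law $w_2\delta_0+J_2\mathrm{Leb}[0,b]$, and $M_2=2b\alpha_2/3$. By (5), the inequality $\Psi_1(3/2)\le0$ reads $w_2\le J_2(1/4+1/(2y))$. Hence

$$\frac{b^2}{2b+1/2+1/y}\le\alpha_2<\frac b2<1. \tag{14}$$

*Case 2: $0.47\le y\le5/7$.* Put

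$$\tilde w=1-\frac{4(1-\alpha_2)^2}{3(1-2\alpha_2+M_2)}.$$

We claim that $\omega(y)\tilde w>M_2$.

If $y\ge1/2$, then $M_2\ge\alpha_2$, so $\tilde w\ge(4\alpha_2-1)/3$. It suffices to show that $(2-y)\,b\,(4-1/\alpha_2)>6y$. By (14), $b(4-1/\alpha_2)\ge2+4y-5/(6y)$. The claim thus follows from

$$29/6-4y^2-5/(3y)>0.$$

This concave function is positive at $1/2$ and at $5/7$, hence between them.

If $0.47\le y<1/2$, then $\omega(y)>9/4$ and $0.98\alpha_2\le M_2\le\alpha_2$. Also $0.388\le\alpha_2\le0.75$ by (14). Therefore

$$\frac94\tilde w-M_2\ge\frac94-\alpha_2-\frac{3(1-\alpha_2)^2}{1-1.02\alpha_2}.$$

The right side is concave in $\alpha_2$. It exceeds $0.002$ at $0.388$ and exceeds $0.7$ at $0.75$. This proves the claim.

In particular $\tilde w>0$. So there is a variable $\tilde Y$ such that $1-\tilde Y$ has a law (2) with mean $1-\alpha_2$ and variance $v_2$. It has the same first two moments as $Y$, and mass $\tilde w$ at $1$.

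We have $\psi_2(z)\ge-\lambda_2z^2$ for $z<1$, and $\psi_2(1)=\lambda_2(\omega(y)-1)$. Consequently

$$P(X+\tilde Y\ge1)-p^*=E\psi_2(\tilde Y)\ge\lambda_2(\omega(y)\tilde w-M_2)>0,$$

contradicting maximality.

*Case 3: $y<0.47$.* Now $K(y)<0$. By (8), $A$ has a long value and $f_-<f_+=J_1$. The symmetric form of (8) gives $K(x)=-9y/2\in(-9/4,0)$, so $1/3<x<1/2$. Also $-K(y)/2\le c_2<9/8$, so $y>1/3$. Lemma 11(c) gives $\theta_1\le5/8$.

For $y\le1/2$, (14) implies $\alpha_2\ge9y/11$. Thus

$$\gamma_2\ge\frac{9y}{11}+\frac1{3y^2}-1-\frac{2y}3>0.58,$$

because the middle expression decreases in $y$ and exceeds $0.58$ at $0.47$. As $v_2\le\alpha_2(1-\alpha_2)\le1/4$, we get $\theta_2<3/4$. By (7), $Q\ge171/32>16/3$.

On the other hand, $c_2\ge-K(y)/2\ge3(1-2y)$, so $1\le e\le9/4$. By (9),

$$4G-\Lambda^3\ge-1+e+\tfrac59e^2-\tfrac{17}{81}e^3\ge0.$$

Since $H/G\le\rho_1$ and $\rho_1^2\rho_2\le4\Lambda^3/27$, we obtain $Q\le4\Lambda^3/(3G)\le16/3$, a contradiction. □

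PROOF OF THEOREM 2. By Lemma 8, either $p^*=L$ or $s=1$. If $s=1$, Lemmas 12 and 13 show that $X$ and $Y$ have laws (2) with $a,b>1$, so $p^*\le R$. Hence $p^*=\max(L,R)$. By Lemma 7 it is attained with variances exactly $v_1,v_2$. This proves the statement about the minimum.

For the infimum, take a maximizing pair for some $\mu'>\mu$. Add small independent centered Gaussian variables, and rescale to restore the variances. The new variables have densities, and they are unimodal because convolution with a log-concave density preserves unimodality [6]. As the perturbation vanishes, the lower limit of $P(X+Y>\mu)$ is at least the value of $p^*$ at $\mu'$. Finally let $\mu'\downarrow\mu$, and use the continuity of $L$ and $R$. □

For the corollaries we record what is left when $s=1$. By (8), $K(y)=-2c_2<0$ and $K(x)=-2c_1<0$. So $x,y<1/2$, and (5) gives $K(x),K(y)>-9/4$. Therefore

$$\frac13<x,y<\frac12,\qquad \frac{w_1}{J_1}=r(y),\quad\frac{w_2}{J_2}=r(x),\qquad r(y)=\frac{y(2-y)}{2(1-2y)}. \tag{15}$$

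The function $r$ increases on $(0,1/2)$, and $r(1/3)=5/6$.

PROOF OF COROLLARY 3. The derivative of $\log h(t^2)$ is $-8t/(3+2t^2-t^4)$, which decreases on $[0,\sqrt3)$. So $L=h(\mu^2/4)^2$, which gives the first term of (3).

A law (2) on $[0,a]$ with $w/J=r$ has variance $a^3(a+4r)/(12(a+r)^2)$. This increases in $a$, and decreases in $r$ for $r\ge a/2$. When $s=1$, (15) thus shows that equal variances force $x=y$.

For any $y\in(0,1/2)$, the law with $a=1+y$ and $w/J=r(y)$ has

$$w=\frac{y(2-y)}{D},\qquad J=\frac{2(1-2y)}{D},\qquad D=2-5y^2.$$

Its mean and variance satisfy

$$1-2\alpha=\frac{y^2(1+4y)}D,\qquad v=\frac{(1+y)^3(1-y)(1+4y)(1-2y)}{3D^2}.$$

So $(1-2\alpha)^2/v$ is the right side of (4), which increases from $0$ to $\infty$. Two independent copies have sum below $1$ with probability $w^2+2wJ+J^2/2$, which is the second term of (3). Both terms are thus achievable, and one of them equals $1-p^*$. □

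PROOF OF COROLLARY 4. Suppose first that $s=0$. Let $\Sigma$ and $\Pi$ be the sum and product of the positive numbers $\alpha_i^2/v_i<3$. Then $\Sigma\ge d^2$ by Cauchy–Schwarz, and

$$p^*=\frac{1-\Sigma/3+\Pi/9}{1+\Sigma+\Pi}.$$

If $\Sigma<2$, then $h(\Sigma)>1/9$, so $p^*<h(\Sigma)\le\varphi(d)$. If $\Sigma\ge2$, the numerator is at most $(3-\Sigma/2)^2/9\le4/9$, so again $p^*<\varphi(d)$.

Now let $s=1$. Put $W=1-X-Y$ and $\kappa=\mu/(\mu^2+v_1+v_2)$. Then

$$E(1-\kappa W)^2=1-\kappa\mu=1/(1+d^2).$$

By (15), $v_i\le1/4$ and $p_i:=1-w_i<9/14$. Since $a,b<3/2$,

$$p^*\le(p_1+p_2)/3+p_1p_2/9<1/2.$$

If $\kappa<2/3$, then $\mu^2+1/2>3\mu/2$. As $\mu<1$, this forces $\mu<1/2$. Hence $1/(1+d^2)>2/3$, and $\varphi(d)>5/9>p^*$.

If $\kappa\ge2/3$, we show that $P(W\le0)\le\frac49E(1-\kappa W)^2$ conditionally on each value of $(A,B)$. At $(0,0)$ this is trivial. At $(a,0)$, minimizing the right side over $\kappa$ reduces it to $(2a-3)^3\le0$, and $(0,b)$ is the same.

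At $(a,b)$, put $z=(a+b)/2>4/3$. The conditional probability is at most $1-1/(2z^2)$, and the conditional expectation is at least

$$\frac{(1+2z)^2}9+\frac{2z^2}{27}>\frac94\Big(1-\frac1{2z^2}\Big).$$

This inequality reads $395/243>207/128$ at $z=4/3$. For larger $z$ the left side has derivative above $1$ and the right side has derivative below $1$. Averaging gives $p^*<4/(9(1+d^2))\le\varphi(d)$.

Finally, the one-variable inequality behind (1) is sharp [7, Theorem 5.2]. Taking $Y=0$ in the definition of $p^*$ therefore gives $p^*\ge\varphi(\mu/\sqrt{v_1})$. Let $v_2\to0$ with $\mu$ and $v_1+v_2$ fixed. Then $p^*\to\varphi(d)$, which proves the last assertion. □
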